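# Learning the Transform under Adversarial Corruption: Recovery of Random Low-Tubal-Rank Tensors from a Constant Fraction of Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Transform-based tensor recovery assumes that the frontal slices of a tensor have low rank after a transform of the third mode. The standard exact recovery theorems take the transform as given and the corrupted positions as random. This paper removes both assumptions for tensors with random factors. We consider an $n\times n\times d$ tensor with $r\le n$ transformed slices of rank $R$. The slices have independent random row and column spaces, and singular values within a constant ratio. The column-orthogonal transform is unknown, with spread columns and balanced rows, and $R$ is at most $n^{1/2}r^{-1/4}$ up to logarithms. We prove that a polynomial-time algorithm recovers the tensor and the transform to arbitrary accuracy after an adversary overwrites a small constant fraction of every slice. The constant does not depend on $n$, $d$, $r$ or $R$. The result includes cubic tensors with a square transform, for which every unfolding has full rank. In the same setting, minimizing the learnable tensor nuclear norm fails at a fraction $O((rR)^{-1/2})$.

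## 1 Introduction

Hyperspectral images and videos are highly redundant along their third mode. Tensor completion (TC) and tensor robust principal component analysis (TRPCA) exploit this through the tensor singular value decomposition [2, 3], which writes a tensor as

$$\mathcal X_0=\mathcal M\times_3L=\sum_{k=1}^r M_k\otimes l_k,\qquad L=[l_1,\dots,l_r],\quad L^TL=I_r. \tag{1}$$

The largest rank $R$ of the slices $M_k$ is the tubal rank. When the transform is square and known, minimizing the tensor nuclear norm (TNN) $\sum_k\|M_k\|_*$ recovers incoherent tensors exactly from randomly missing or randomly corrupted entries [4, 5, 6].

The right transform depends on the data, so it is natural to learn it. Q-rank [7] does so, but its recovery guarantee concerns a given transform. The adaptive TNN (ATNN) of [1] optimizes jointly over the slices and a column-orthogonal matrix (COM) $L$, and [1] states exact recovery for this model. Its argument, however, treats the learned COM as fixed, although it depends on the corruption. It also uses that any two COMs of the same size have the same range, which holds only for square matrices. We use none of the theorems of [1], but we pursue its goal. A recovery theory for learned transforms should meet three requirements.

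1) **Data adaptation.** The transform should be learned from the corrupted tensor itself. For clean data this is the problem of finding a low-rank basis of a matrix space [8, 9]. Robust tensor decompositions tolerate errors that are small in norm [10, 11] or follow a prescribed local pattern [12].

2) **Arbitrary corruption.** Stripes, dead pixels and moving objects are not placed independently at random. The standard guarantees for arbitrary positions cover worst-case incoherent factors. They allow a fraction of order $1/R$ for matrices [13, 14], and a fraction that decays with the multilinear rank for Tucker tensors [15].

3) **Computability.** The guarantee should hold for a polynomial-time algorithm, since the joint problem is nonconvex.

Table 1: Settings of TRPCA guarantees. Logarithmic factors are omitted.

| | TNN [5, 6] | This paper |
|---|---|---|
| Transform | known | unknown, with spread columns and balanced rows |
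| Corrupted positions | random | adversarial |
| Corrupted fraction | constant | constant in every slice |
| Transformed slices | incoherent | at most $n$, random subspaces, well conditioned |
| Tubal rank | up to $n$ | up to $n^{1/2}r^{-1/4}$ |

This paper meets all three requirements in the setting of Table 1. The most difficult case is $r=d=n$. All three unfoldings of $\mathcal X_0$ then have full rank, so matrix methods applied to them have nothing to exploit. The low-rank structure appears only once $L$ is found, and $L$ must be found from data in which every tube may be damaged. The result also addresses a question left open in [1], namely how the third-mode rank affects recovery. Within our range it does not affect the order of the correctable fraction, whereas the fraction that ATNN corrects tends to zero as $rR$ grows.

The proof has two main steps. The first learns the transform from an arbitrary tensor, with an error proportional to the distance of that tensor from $\mathcal X_0$. The second deletes the directions in which the estimate could be imitating the corruption. Several tools come from earlier work. We use random contractions of pseudo-moments from [10, 11], tensor power iteration from [16], and fourth-moment certificates for spread subspaces from [17, 18]. Alternating between fitting and removing large residuals is the pattern of [14].

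## 2 Notations and Preliminaries

### 2.1 Notations

Data tensors lie in $\mathbb R^{n\times n\times d}$, and $N=n^2d$. Our $d$ and $r$ are the $n_3$ and $r_3$ of [1]. The tensor $M\otimes l$ has entries $M_{ij}l_t$, and $\mathcal Z(w)=\sum_tw_t\mathcal Z(:,:,t)$. In a product $\mathcal ZL$, the tensor is identified with its $n^2\times d$ unfolding.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_4$ for entrywise norms. For a tuple $G=(G_1,\dots,G_r)$ we set $\|G\|_F^2=\sum_k\|G_k\|_F^2$. Tuples are multiplied block by block.

If $A,B$ have the same size and orthonormal columns, their principal angles show that

$$\min_{Q\text{ orthogonal}}\|A-BQ\|_F\le\sqrt2\,\|(I-BB^T)A\|_F. \tag{2}$$

### 2.2 Adaptive Transformation

A *frame* consists of a COM $L\in\mathbb R^{d\times r}$ and matrices $U_k,V_k\in\mathbb R^{n\times R}$, $k\le r$, with orthonormal columns. It defines a linear map on tuples of $R\times R$ matrices,

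$$\Phi(G)=\sum_kU_kG_kV_k^T\otimes l_k .$$

We write (1) as $\mathcal X_0=\Phi(S)$, so that $M_k=U_kS_kV_k^T$. The tensor is *$\kappa$-conditioned* if all singular values of all $S_k$ lie in $[1,\kappa]$. The lower value $1$ is only a normalization, since the algorithm is scale invariant. The transform enters our conditions through

$$\mu=d\max_k\|l_k\|_4^4,\qquad \nu=d\max_t\|L(t,:)\|^2 .$$

Always $\mu\ge1$ and $r\le\nu\le d$. Spread columns and balanced rows mean $\mu=O(1)$ and $\nu=O(r)$.

### 2.3 Sums of Squares

For polynomials, $p\preceq q$ means that $q-p$ is a sum of squares. Nonnegative quadratic forms are sums of squares, and so are products of sums of squares. By Lagrange's identity, $\langle a,b\rangle^2\preceq\|a\|^2\|b\|^2$.

Let $\Psi:\mathbb R^{rR^2}\to\mathbb R^{n\times n\times d}$ be linear, with rows $\psi_1,\dots,\psi_N$. We write $\Psi\in\mathcal K_K$ if there are symmetric matrices

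$$\Sigma_c\succeq\psi_c\psi_c^T,\qquad \Xi\succeq N\sum_c\operatorname{vec}(\Sigma_c)\operatorname{vec}(\Sigma_c)^T,$$

such that $(g\otimes g)^T\Xi\,(g\otimes g)=K\|g\|^4$ for all $g$. By Schur complements, these are semidefinite constraints on $(\Psi,\Sigma_c,\Xi)$.

Every $\Psi\in\mathcal K_K$ satisfies $N\|\Psi g\|_4^4\le K\|g\|^4$. Conversely, if $N\|\Psi g\|_4^4\preceq K\|g\|^4$, then $\Psi\in\mathcal K_K$, with $\Sigma_c=\psi_c\psi_c^T$.

## 3 Tensor Recovery with an Unknown Transform

### 3.1 Models

A set of positions is *$\alpha$-sparse* if it contains at most a fraction $\alpha$ of every horizontal, lateral and frontal slice. It may contain entire tubes, rows and columns. We observe

$$\mathcal Y=\mathcal X_0+\mathcal E_0+\mathcal N, \tag{3}$$

where the support $\Omega_0$ of $\mathcal E_0$ is $\alpha$-sparse and $\mathcal N$ is optional dense noise. Both may depend on $\mathcal X_0$ in any way. TC with an $\alpha$-sparse set of missing entries is a special case. The ranks $r$ and $R$ are known, and the frame is not.

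For comparison, the ATNN model of [1] is

$$\min_{\mathcal M',L',\mathcal E}\ \sum_k\|M'_k\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal Y=\mathcal M'\times_3L'+\mathcal E,\quad L'^TL'=I. \tag{4}$$

### 3.2 Incoherence Conditions

Let $\mathcal W_\alpha$ be the polytope of tensors $\omega$ with entries in $[0,1]$ whose average over every slice is at most $\alpha$. Define

$$\|\mathcal H\|_{[\alpha]}=\max_{\omega\in\mathcal W_\alpha}\Big(\sum_{i,j,t}\omega_{ijt}\mathcal H_{ijt}^2\Big)^{1/2}.$$

This norm measures how much of $\mathcal H$ a sparse set can hold. By the Cauchy–Schwarz inequality,

$$\|\mathcal H\|_{[\alpha]}\le\min\big\{\|\mathcal H\|_F,\ (\alpha N)^{1/4}\|\mathcal H\|_4\big\}. \tag{5}$$

Put $U=[U_1,\dots,U_r]$ and $\sigma=\max_{k\ne m}\max\{\|U_k^TU_m\|,\|V_k^TV_m\|\}$, with $\sigma=0$ if $r=1$.

**Definition 1 (Regular frame).** *A frame is $(\varepsilon,\alpha,K)$-regular if the following hold for all $G_k\in\mathbb R^{R\times R}$, $B_k\in\mathbb R^{n\times R}$ and $\Lambda=[\lambda_1,\dots,\lambda_r]\in\mathbb R^{d\times r}$.*

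*(I1) The slices are separated: $\sigma\|U\|^2\le\varepsilon$, and*
$$(1-\varepsilon)\|G\|_F^2\le\Big\|\sum_kU_kG_kV_k^T\Big\|_F^2\le(1+\varepsilon)\|G\|_F^2 .$$

*(I2) First-order perturbations are spread: $\sum_kU_kB_k^T\otimes l_k$ and $\sum_kB_kV_k^T\otimes l_k$ have $\|\cdot\|_{[\alpha]}$-norm at most $\varepsilon\|B\|_F$, and*
$$\Big\|\sum_kU_kG_kV_k^T\otimes\lambda_k\Big\|_{[\alpha]}^2\le\varepsilon^2\sum_k\|G_k\|_F^2\|\lambda_k\|^2 .$$

*(I3) Cross terms are small: if $\|\Lambda\|\le2$, then $\sum_kU_kB_k^T\otimes\lambda_k$ and $\sum_kB_kV_k^T\otimes\lambda_k$ have Frobenius norm at most $10(\varepsilon+\max_k\|\lambda_k\|)\|B\|_F$.*

*(I4) Fourth moments are certified: $N\|\Phi(G)\|_4^4\preceq K\|G\|_F^4$ as polynomials in $G$, and $\alpha K\le\varepsilon^4$.*

These conditions are invariant under permuting the indices $k$, changing the signs of the $l_k$, and rotating the bases $U_k,V_k$. We call these operations *relabeling*.

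### 3.3 Main Results

**Theorem 1 (Recovery theorem).** *For every $\kappa\ge1$ there are $\varepsilon=\varepsilon(\kappa)>0$ and $C=C(\kappa)$ with the following property. Let $\mathcal X_0$ be $\kappa$-conditioned with an $(\varepsilon,\alpha,K)$-regular frame, and let $\mathcal Y$ obey (3). After $\tau\ge1$ rounds, with probability at least $1-2^{-\tau}$ over its own randomness, Algorithm 1 returns $\mathcal Z$ and $\tilde L$ such that*

$$\|\mathcal Z-\mathcal X_0\|_F\le2^{-\tau}\|\mathcal X_0\|_F+3\|\mathcal N\|_F,\qquad \|\tilde L-L\|_F\le\frac{C}{\sqrt R}\big(2^{-\tau}\|\mathcal X_0\|_F+\|\mathcal N\|_F\big).$$

*The second bound holds up to the order and signs of the columns.*

**Theorem 2 (Random frames).** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\varepsilon$, with the following property. Fix any COM $L$, and let the column spaces of the $U_k$ and $V_k$ be independent and uniformly distributed. Suppose that $n\ge n_0$,*

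$$r\le n\qquad\text{and}\qquad \nu\,(R+\log n)^4\log^2n\le n^2. \tag{6}$$

*Then, with probability at least $1-1/n$, the frame is $(\varepsilon,c/\mu,C_0\mu)$-regular, where $C_0$ is an absolute constant.*

Together, the theorems show that a fraction $\alpha=c(\kappa)/\mu$ of adversarial errors is corrected under (6). A single event of probability $1-1/n$ covers all $\kappa$-conditioned $S$ and all corruptions. When $\mathcal N=0$, recovery is exact in the usual sense for iterative methods: the error tends to zero geometrically.

**Remark 1.** Any $r$ columns of a discrete cosine or Hadamard matrix have $\mu\le2$ and $\nu\le2r$. The simulation model of [1] has $d=n$, Gaussian factors and a uniformly random COM. With high probability it has $\mu=O(1)$ and $\nu=O(r+\log n)$, and under (6) it has $\kappa\le2$ after scaling. For $r=d=n$, condition (6) reads $R+\log n\le n^{1/4}/\sqrt{\log n}$.

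**Theorem 3 (Limits).**

*(a) Let $\mathcal X_0$ be $\kappa$-conditioned, let (I1) hold with $\varepsilon<1$, and let $6\kappa/\sqrt{rR}\le\alpha\le1$. There is an $\mathcal E_0$ with $\alpha$-sparse support such that, for $\mathcal Y=\mathcal X_0+\mathcal E_0$ and every $\lambda>0$, no minimizer of (4) recovers $\mathcal X_0$.*

*(b) In the random model of Theorem 2, suppose that $\alpha\ge1/n$ and that $l_1$ has at most $\alpha d$ nonzero entries. Then there is a second frame with the same distribution whose tensor, for the same $S$, almost surely differs from $\mathcal X_0$ on a nonempty $\alpha$-sparse set.*

A unit vector that is flat on $d/\mu$ coordinates has $d\|l\|_4^4=\mu$. By (b), no method can improve the order $1/\mu$ in general when $\mu\le n$.

### 3.4 Solving Algorithm

**Learning the transform.** The variables are $w\in\mathbb R^r$ and a symmetric $n\times n$ matrix $P$. Call a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $6$ *admissible* if

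- it is nonnegative on squares;
- it vanishes on multiples of $\|w\|^2-1$, of $\operatorname{tr}P-R$, and of the entries of $P^2-P$;
- $\tilde{\mathbb E}[ww^T]=I_r$.

Given an $n\times n\times r$ tensor $\mathcal Z^\circ$, we solve the semidefinite program

$$\min_{\tilde{\mathbb E}\text{ admissible}}\ \tilde{\mathbb E}\,\|(I-P)\mathcal Z^\circ(w)\|_F^2 . \tag{7}$$

**Filtering the frame.** Let $\tilde\Phi$ be the map of an estimated frame. The next program looks for a few directions outside of which $\tilde\Phi$ is close to a certified map:

$$\begin{aligned}&\min_{\Psi\in\mathcal K_K,\ \Pi_k\succeq0}\ \sum_k\operatorname{tr}\Pi_k\\ &\text{s.t.}\quad\|\tilde\Phi(G)-\Psi(G)\|_F^2\le\sum_k\operatorname{tr}\big(G_k^T\Pi_kG_k+G_k\Pi_kG_k^T\big)\quad\text{for all }G.\end{aligned} \tag{8}$$

By a Schur complement, the constraint is a linear matrix inequality.

**Algorithm 1** (TRPCA with an unknown transform)

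**Input:** $\mathcal Y,r,R,\varepsilon,\alpha,K,\tau$. Set $\mathcal Z=0$ and $s=2\tau$. Repeat $\tau$ times:

1. Let $L^\circ$ hold the top $r$ right singular vectors of the unfolding of $\mathcal Z$. Solve (7) for $\mathcal Z^\circ=\mathcal ZL^\circ$.
2. Apply Algorithm 2 to $T=\tilde{\mathbb E}[w^{\otimes4}]$ to get $\tilde Q$. Set $\tilde L=L^\circ\tilde Q$.
3. Let $\tilde U_k\tilde S_k\tilde V_k^T$ be the rank-$R$ truncated SVD of $\mathcal Z(\tilde l_k)$. This defines a frame and its map $\tilde\Phi$.
4. Solve (8). Let $J_k$ project onto the eigenvectors of $\Pi_k$ with eigenvalue at most $\varepsilon$. Set $\hat{\mathcal X}=\tilde\Phi(J\tilde SJ)$.
5. Choose $\omega\in\mathcal W_\alpha$ maximizing $\sum\omega_{ijt}(\mathcal Y-\hat{\mathcal X})_{ijt}^2$. Set $\mathcal Z=(1-\omega)\mathcal Y+\omega\hat{\mathcal X}$, entrywise.

**Output:** $\mathcal Z$ and $\tilde L$.

**Algorithm 2** (Rounding)

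**Input:** a symmetric fourth-order tensor $T$ on $\mathbb R^r$ and an integer $s\ge1$. Let $c_0=10^{-5}$, and let $C_1$ be a large absolute constant. A unit vector $x$ *passes* if $\langle T,x^{\otimes4}\rangle\ge1-12c_0$.

1. For $(4r)^{C_1}s$ independent standard Gaussian $r\times r$ matrices $g$, compute a unit top eigenvector of the contraction $T(g,\cdot,\cdot)$. Keep those that pass.
2. Take a maximal subfamily with $|\langle x,x'\rangle|\le1/2$ for all distinct members.
3. Apply $s+r+10$ steps of $x\leftarrow T(x,x,x,\cdot)/\|T(x,x,x,\cdot)\|$ to each member. Keep the result if it is defined, passes, and lies within $1/10$ of its starting point.
4. Minimize $\|T-\sum_xz_xx^{\otimes4}\|_F$ over $z_x\in[0,1]$. Keep the vectors with $z_x\ge1/2$.
5. Delete vectors, or add arbitrary unit vectors, until there are $r$.

**Output:** the orthogonal matrix nearest to the matrix with these columns.

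### 3.5 Computational Complexity Analysis

Each round solves two semidefinite programs, one linear program and one box-constrained least squares problem, all of size polynomial in $n$, $d$ and $\tau$. It also computes polynomially many spectral decompositions. As is customary, we count these subroutines as exact polynomial-time operations and do not track bit complexity. Relative error $2^{-\tau}$ therefore costs $\operatorname{poly}(n,d,\tau)$, with an exponent independent of $r$ and $R$.

## 4 Conclusion

For well-conditioned tensors with random factors in the range (6), an unknown spread transform can be learned in polynomial time while a constant fraction of every slice is adversarial. The fraction does not deteriorate with the tubal rank, the third-mode rank or the tube length. The ATNN model does not have this property.

**Limitations.** The exponent of the running time is very large, the constants are poor, and no experiments are reported. The slices must have a common known rank and comparable singular values. We do not know whether the factor $r^{-1/4}$ in the rank range is necessary. For $r=1$ the range reaches $\sqrt n$ up to logarithms, beyond which certifying that a subspace is spread is believed to be hard [18, 19].

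## References

[1] Efficient and learnable transformed tensor nuclear norm with exact recoverable theory. Manuscript and supplementary material.

[2] M. Kilmer, C. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.*, 2011.

[3] E. Kernfeld, M. Kilmer, S. Aeron. Tensor–tensor products with invertible linear transforms. *Linear Algebra Appl.*, 2015.

[4] Z. Zhang, S. Aeron. Exact tensor completion using t-SVD. arXiv:1502.04689.

[5] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, S. Yan. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE TPAMI*, 2020.

[6] C. Lu, P. Zhou. Exact recovery of tensor robust principal component analysis under linear transforms. arXiv:1907.08288.

[7] H. Kong, C. Lu, Z. Lin. Tensor Q-rank: new data dependent definition of tensor rank. arXiv:1910.12016.

[8] Y. Nakatsukasa, T. Soma, A. Uschmajew. Finding a low-rank basis in a matrix subspace. arXiv:1503.08601.

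[9] N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *FOCS*, 2023.

[10] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[11] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.

[12] O. Mickelin, S. Karaman. Recovering orthogonal tensors under arbitrarily strong, but locally correlated, noise. arXiv:2102.09661.

[13] D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 2011.

[14] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain. Non-convex robust PCA. *NeurIPS*, 2014.

[15] H. Dong, T. Tong, C. Ma, Y. Chi. Fast and provable tensor robust principal component analysis via scaled gradient descent. *Inf. Inference*, 2023.

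[16] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

[17] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[18] H. Chen, T. d'Orsi. On the well-spread property and its relation to linear regression. arXiv:2206.08092.

[19] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

# Supplementary Material

## A Preliminaries

We use four standard facts.

**(F1)** [21] If $f$ is $a$-Lipschitz and $g$ is a standard Gaussian vector, then $\mathbb P(f(g)>\mathbb Ef(g)+ax)\le e^{-x^2/2}$.

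**(F2)** [21] With probability at least $1-2e^{-x^2/2}$, an $n\times q$ standard Gaussian matrix has all its singular values in $[\sqrt n-\sqrt q-x,\ \sqrt n+\sqrt q+x]$. Its expected norm is at most $\sqrt n+\sqrt q$.

**(F3)** [20] If symmetric $r\times r$ matrices satisfy $\|\sum_iA_i^2\|\le1$ and the $g_i$ are independent standard Gaussians, then $\mathbb P(\|\sum_ig_iA_i\|\ge x)\le2re^{-x^2/2}$.

**(F4)** Let $Y_i$ be independent positive semidefinite $D\times D$ matrices with $\|\sum_i\mathbb EY_i\|\le a$. For $b>0$ and $0<p<1$,
$$\mathbb P\Big(\max_i\|Y_i\|\le b\ \text{ and }\ \Big\|\sum_iY_i\Big\|>6a+b\log_2(D/p)\Big)\le p .$$
This is the matrix Chernoff bound [20, Theorem 1.1], applied to $Y_i1_{\{\|Y_i\|\le b\}}$.

## B The Proof of the Recovery Theorem

In this section $\varepsilon\le1/(14\kappa^2)$, the frame is $(\varepsilon,\alpha,K)$-regular, and $C$ denotes constants that depend only on $\kappa$.

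### B.1 One Round of the Algorithm

Consider a round that starts from an arbitrary tensor $\mathcal Z$. Put

$$\eta=\|\mathcal Z-\mathcal X_0\|_F+2^{-s}\sqrt R,\qquad A_k=\tilde U_k-U_k,\quad B_k=\tilde V_k-V_k,\quad\lambda_k=\tilde l_k-l_k .$$

**Lemma 1.** *With probability at least $1-2^{-s}$, after relabeling,*
$$\|A\|_F^2+\|B\|_F^2+\|\tilde S-S\|_F^2+R\sum_k\|\lambda_k\|^2\le C\eta^2. \tag{9}$$

**Lemma 2.** *If (9) holds, then $\|\hat{\mathcal X}-\mathcal X_0\|_{[\alpha]}\le C\varepsilon^{1/4}\eta$.*

**Lemma 3.** *The output $\mathcal Z^+$ of Step 5 satisfies $\|\mathcal Z^+-\mathcal X_0\|_F\le3\|\hat{\mathcal X}-\mathcal X_0\|_{[\alpha]}+2\|\mathcal N\|_F$.*

**Proof of Theorem 1.** Choose $\varepsilon$ so small that $3C\varepsilon^{1/4}\le1/4$ for the constant of Lemma 2. Then each round gives

$$\|\mathcal Z^+-\mathcal X_0\|_F\le\tfrac14\big(\|\mathcal Z-\mathcal X_0\|_F+4^{-\tau}\sqrt R\big)+2\|\mathcal N\|_F .$$

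Since $\sqrt R\le\|\mathcal X_0\|_F$, the error after $m\le\tau$ rounds is at most $\frac43 4^{-m}\|\mathcal X_0\|_F+3\|\mathcal N\|_F$. This proves the first bound. The second follows from (9) in the last round. The failure probability is at most $\tau4^{-\tau}\le2^{-\tau}$. ∎

### B.2 Proof of Lemma 1

We need two further lemmas, which are proved in Section B.5. Write $\mathcal M(w)=\sum_kw_kM_k$, and let $T_{(1)}$ be the $r\times r^3$ unfolding of $T$.

**Lemma 4.** *For every admissible $\tilde{\mathbb E}$, the tensor $T=\tilde{\mathbb E}[w^{\otimes4}]$ satisfies $\|T_{(1)}\|\le1$ and*
$$\Big\|T-\sum_ke_k^{\otimes4}\Big\|_F^2\le\frac8R\,\tilde{\mathbb E}\,\|(I-P)\mathcal M(w)\|_F^2 .$$

**Lemma 5.** *Let $T$ be symmetric with $\|T_{(1)}\|\le1$, let $Q=[q_1,\dots,q_r]$ be orthogonal, and put $\beta=\|T-\sum_kq_k^{\otimes4}\|_F^2+4^{-s}$. With probability at least $1-2^{-s}$, Algorithm 2 returns $\tilde Q$ with $\|\tilde Q-Q\|_F^2\le C\beta$, up to the order and signs of the columns.*

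**Step 1: The range of the transform.** By (I1), the singular values of the $n^2\times r$ unfolding of $\mathcal M$ lie in $[\sqrt{R/2},\ \kappa\sqrt{2R}]$. By optimality of the truncated SVD, $\|\mathcal X_0(I-L^\circ L^{\circ T})\|_F\le2\eta$. Hence (2) gives an orthogonal $Q$ with $\|L-L^\circ Q\|_F\le4\eta/\sqrt R$. It follows that $\Delta=\mathcal Z^\circ-\mathcal MQ^T$ has $\|\Delta\|_F\le C\eta$.

**Step 2: The transform.** The sum of the evaluations at the $r$ points $(q_k,U_kU_k^T)$ is admissible, and its objective in (7) is at most $\|\Delta\|_F^2$. Every admissible functional satisfies

$$\tilde{\mathbb E}\|(I-P)\Delta(w)\|_F^2\le\tilde{\mathbb E}\|\Delta(w)\|_F^2=\|\Delta\|_F^2 .$$

So the optimal one has $\tilde{\mathbb E}\|(I-P)\mathcal M(Q^Tw)\|_F^2\le4\|\Delta\|_F^2$.

Admissibility is invariant under rotations of $w$. Lemma 4 therefore gives $\|T-\sum_kq_k^{\otimes4}\|_F^2\le C\eta^2/R$. By Lemma 5, $\|\tilde L-L\|_F\le C\eta/\sqrt R$ after relabeling.

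**Step 3: The slices.** Let $\eta_k=\|\mathcal Z(\tilde l_k)-M_k\|_F$. Then $\sum_k\eta_k^2=\|\mathcal Z\tilde L-\mathcal M\|_F^2\le C\eta^2$. The truncated SVD is within $2\eta_k$ of $M_k$, so

$$\|(I-\tilde U_k\tilde U_k^T)U_k\|_F\le\|(I-\tilde U_k\tilde U_k^T)M_k\|_F\le2\eta_k .$$

By (2), we can rotate $U_k$ so that $\|A_k\|_F\le3\eta_k$. In the same way, $\|B_k\|_F\le3\eta_k$. Since $\tilde S_k=\tilde U_k^T\mathcal Z(\tilde l_k)\tilde V_k$ and $S_k=U_k^TM_kV_k$, we also have $\|\tilde S_k-S_k\|_F\le C\eta_k$. ∎

### B.3 Proof of Lemma 2

**Step 1: Few directions are deleted.** Let $\Theta_k=A_k^TA_k+B_k^TB_k+\|\lambda_k\|^2I_R$. By (9), $\sum_k\operatorname{tr}\Theta_k\le C\eta^2$. For every $G$,

$$\tilde\Phi(G)-\Phi(G)=\sum_k\big(A_kG_k\tilde V_k^T+U_kG_kB_k^T\big)\otimes\tilde l_k+\sum_kU_kG_kV_k^T\otimes\lambda_k. \tag{10}$$

The $\tilde l_k$ are orthonormal, and (I1) applies to each frontal slice of the last sum. So the squared Frobenius norm of (10) is at most

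$$3\sum_k\big(\|A_kG_k\|_F^2+\|G_kB_k^T\|_F^2+2\|\lambda_k\|^2\|G_k\|_F^2\big).$$

With (I4), this shows that $\Psi=\Phi$, $\Pi_k=3\Theta_k$ is feasible in (8). The optimal value is thus at most $C\eta^2$, and

$$\sum_k\operatorname{rank}(I-J_k)\le C\eta^2/\varepsilon .$$

**Step 2: The retained directions are spread.** By (5) and $\alpha K\le\varepsilon^4$, every $\Psi\in\mathcal K_K$, including $\Phi$, satisfies $\|\Psi(G)\|_{[\alpha]}\le\varepsilon\|G\|_F$. If $G=JGJ$, the constraint in (8) gives $\|\tilde\Phi(G)-\Psi(G)\|_F^2\le2\varepsilon\|G\|_F^2$ for the optimal $\Psi$. Hence

$$\|\tilde\Phi(G)\|_{[\alpha]}\le3\varepsilon^{1/2}\|G\|_F\qquad\text{whenever }G=JGJ. \tag{11}$$

**Step 3: Splitting the error.** Some retained directions may be wrong, and we separate them for the analysis only. Let $\theta=\varepsilon^{1/4}$. Inside the range of $J_k$, let $J_k'$ project onto the eigenvectors of $J_k\Theta_kJ_k$ with eigenvalue at most $\theta^2$. Then

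$$\sum_k\operatorname{rank}(J_k-J_k')\le C\eta^2/\theta^2,\qquad\|A_kJ_k'\|\le\theta,\qquad\|\lambda_k\|\le\theta\ \text{ if }J_k'\ne0 .$$

With $S'=J'SJ'$, write

$$\hat{\mathcal X}-\mathcal X_0=\tilde\Phi(J\tilde SJ-S')+\Phi(S'-S)+\big[\tilde\Phi(S')-\Phi(S')\big].$$

For the first term, $\|J\tilde SJ-S'\|_F\le\|\tilde S-S\|_F+2\kappa\|J-J'\|_F\le C\eta/\theta$. By (11), its $\|\cdot\|_{[\alpha]}$-norm is at most $C\theta\eta$.

For the second term, $\|S'-S\|_F\le2\kappa\|I-J'\|_F\le C\eta/\varepsilon^{1/2}$. Its $\|\cdot\|_{[\alpha]}$-norm is at most $C\varepsilon^{1/2}\eta$.

By (10), the third term equals

$$\sum_k\big(A_kS_k'V_k^T+U_kS_k'B_k^T\big)\otimes(l_k+\lambda_k)+\sum_kA_kS_k'B_k^T\otimes\tilde l_k+\sum_kU_kS_k'V_k^T\otimes\lambda_k .$$

In the first sum we may replace $\lambda_k$ by $0$ whenever $J_k'=0$. The resulting matrix $\Lambda$ has norm at most $2$ and columns of norm at most $\theta$. By (I2) and (I3), this sum contributes at most $C(\varepsilon+\theta)\eta$. The second sum has Frobenius norm at most $\theta\kappa\|B\|_F$. By (I2), the third contributes at most $\varepsilon\kappa(R\sum_k\|\lambda_k\|^2)^{1/2}$. The total is at most $C\theta\eta$. ∎

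### B.4 Proof of Lemma 3

Let $\mathcal H=\hat{\mathcal X}-\mathcal X_0$ and $\mathcal D=\mathcal Y-\hat{\mathcal X}$. The indicator of $\Omega_0$ belongs to $\mathcal W_\alpha$, and $\mathcal D=\mathcal N-\mathcal H$ off $\Omega_0$. Optimality of $\omega$ gives

$$\sum_{\Omega_0}(1-\omega)\mathcal D^2\le\sum_{\Omega_0^c}\omega\,\mathcal D^2\le\big(\|\mathcal H\|_{[\alpha]}+\|\mathcal N\|_F\big)^2 .$$

On $\Omega_0$ the new error is $\mathcal H+(1-\omega)\mathcal D$, whose norm there is at most $2\|\mathcal H\|_{[\alpha]}+\|\mathcal N\|_F$. Off $\Omega_0$ it is $\omega\mathcal H+(1-\omega)\mathcal N$, whose norm is at most $\|\mathcal H\|_{[\alpha]}+\|\mathcal N\|_F$. ∎

### B.5 Proof of Some Lemmas

#### B.5.1 Proof of Lemma 4

Here $\preceq$ is understood modulo the equations for $w$ and $P$. All degrees are at most $6$. Write $\bar P=I-P$. For a matrix $F$ linear in $w$, we have $\|\bar PF\|_F^2=\langle\bar P,FF^T\rangle\preceq\|F\|_F^2$. Also $\|P\|_F^2=R$.

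**Step 1: Interference between slices.** Let $O$ be the $r\times r$ matrix with zero diagonal and off-diagonal entries

$$O_{km}=\langle P,M_kM_m^T\rangle=\langle U_k^TPU_m,\ S_kV_k^TV_mS_m^T\rangle .$$

Put $\gamma=\kappa^2\varepsilon R$. As quadratic forms in $P$,

$$\|O\|_F^2\preceq\kappa^4\sigma^2R\,\|U^TPU\|_F^2\preceq\kappa^4\varepsilon^2R\,\|P\|_F^2=\gamma^2 .$$

Hence, for a vector $y$ linear in $w$,

$$2\gamma\,y^TOy\preceq\gamma^2\|y\|^2+\|Oy\|^2\preceq2\gamma^2\|y\|^2 .$$

By (I1), $\sum_{k\ne m}y_ky_m\langle M_k,M_m\rangle\succeq-\gamma\|y\|^2$. Expanding the square now gives

$$\|\bar P\mathcal M(y)\|_F^2\succeq\sum_my_m^2\big(\|\bar PM_m\|_F^2-2\gamma\big). \tag{12}$$

**Step 2: Removing one slice.** Fix $k$ and let $y=w-w_ke_k$. Since $y_k=0$,

$$\|\mathcal M(y)V_k\|_F^2\preceq\|U\|^2\kappa^2\sigma^2R\|y\|^2\preceq\gamma\|y\|^2 .$$

Moreover, $\mathcal M(w)(I-V_kV_k^T)=\mathcal M(y)(I-V_kV_k^T)$. Using (12),

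$$\|\bar P\mathcal M(w)\|_F^2\succeq\|\bar P\mathcal M(y)\|_F^2-\|\mathcal M(y)V_k\|_F^2\succeq\sum_{m\ne k}w_m^2\big(\|\bar PM_m\|_F^2-3\gamma\big). \tag{13}$$

**Step 3: One projector cannot capture two slices.** For $k\ne m$ we have $\|[U_k,U_m]\|^2\le1+\varepsilon$. Since $S_kS_k^T\succeq I$ and $S_mS_m^T\succeq I$,

$$\|\bar PM_k\|_F^2+\|\bar PM_m\|_F^2\succeq2R-\|[U_k,U_m]^TP\|_F^2\succeq(1-\varepsilon)R .$$

Multiply (13) by $w_k^2$, sum over $k$, and pair the terms $(k,m)$ and $(m,k)$. Since $\varepsilon\le1/(14\kappa^2)$,

$$\|\bar P\mathcal M(w)\|_F^2\succeq\Big(\frac{(1-\varepsilon)R}2-3\gamma\Big)\sum_{k\ne m}w_k^2w_m^2\succeq\frac R4\Big(1-\sum_kw_k^4\Big). \tag{14}$$

This inequality has no additive error, which is what allows convergence to $\mathcal X_0$ itself.

**Step 4: The moment tensor.** Let $x$ be a unit vector and $F$ a third-order tensor with $\|F\|_F=1$. Then $\tilde{\mathbb E}\langle x,w\rangle^2=1$, and

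$$\tilde{\mathbb E}\langle F,w^{\otimes3}\rangle^2\le\tilde{\mathbb E}\|F(w,\cdot,\cdot)\|_F^2=1 .$$

So $\langle T,x\otimes F\rangle\le1$. This gives $\|T_{(1)}\|\le1$, and hence $\|T\|_F^2\le r$. Since $\tilde{\mathbb E}[1]=r$,

$$\Big\|T-\sum_ke_k^{\otimes4}\Big\|_F^2\le2\,\tilde{\mathbb E}\Big[1-\sum_kw_k^4\Big].$$

Apply (14). ∎

#### B.5.2 Proof of Lemma 5

Use coordinates in which $q_k=e_k$. Let $E=T-\sum_ke_k^{\otimes4}$ and $\rho_k=\|E(e_k,\cdot,\cdot,\cdot)\|_F$, so that $\sum_k\rho_k^2\le\beta$. Call $k$ *good* if $\rho_k\le c_0$. All but $C\beta$ indices are good. Thus $T_0=\sum_{k\text{ good}}e_k^{\otimes4}$ satisfies $\|T-T_0\|_F^2\le C\beta$.

Let $x=ae_k+y$ be a unit vector with $y\perp e_k$. Replacing $x$ by $y$ in one argument of $E$ at a time, and using $\|T_{(1)}\|\le1$, gives

$$\|T(x,x,x,\cdot)-a^3e_k\|\le\|y\|^3+3\rho_k,\qquad|\langle T,x^{\otimes4}\rangle-a^4|\le\|y\|^4+4\rho_k. \tag{15}$$

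For good $k$ this has two consequences. If $a^2\ge1-4c_0$, then $x$ passes. If $x$ passes, then $a^2(1-a^2)\le8c_0$, so either $a^2\le16c_0$ or $a^2\ge1-16c_0$. In the latter case we say that $x$ is *attached* to $k$.

**Step 1: Candidates.** Fix a good $k$, and let $h=\sqrt{2\log4r}$. We have $T(g,\cdot,\cdot)=\sum_{i,j}g_{ij}T_{ij}$, where $T_{ij}=T(e_i,e_j,\cdot,\cdot)$ and $\sum_{i,j}T_{ij}^2=T_{(1)}T_{(1)}^T\preceq I$. By (F3), with probability at least $1/2$, the terms other than $(k,k)$ sum to a matrix of norm at most $h$. Independently, $g_{kk}\ge h/c_0$ with probability at least $(4r)^{-C}$.

On both events, $\|T(g,\cdot,\cdot)/g_{kk}-e_ke_k^T\|\le2c_0$, so the top eigenvector has $a^2\ge1-4c_0$. If $C_1$ is large enough, then with probability at least $1-2^{-s}$ every good index has an attached candidate.

Two vectors attached to $k$ have overlap above $1/2$. A vector attached to $k$ has overlap at most $8\sqrt{c_0}<1/2$ with any passing vector not attached to $k$. The maximal subfamily therefore contains exactly one vector $x_k$ attached to each good $k$. Choose signs so that $\langle x_k,e_k\rangle>0$.

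**Step 2: Refinement.** By (15), a power step from an attached vector divides by a number that is at least $1/2$. It replaces $\|y\|$ by at most $\|y\|/2+6\rho_k$. So $x_k$ stays attached, and it ends with $\|y\|\le12\rho_k+2^{-(s+r+10)}$. It survives the checks, and $\sum_k\|x_k-e_k\|^2\le C\beta$. The other surviving vectors move by at most $1/10$, so they remain unattached.

We also need to bound $\|X\|$ for $X=[x_k]_{k\text{ good}}$. Write

$$x_k^{\otimes3}=a_k\,e_k\otimes x_k^{\otimes2}+y_k\otimes x_k^{\otimes2}.$$

The first vectors are orthogonal and have norm at most $1$. The second form a matrix of norm at most $\max_k\|y_k\|\,\|X\|\le\|X\|/4$. A power step thus replaces $\|X\|$ by at most $2+\|X\|/2$. Initially $\|X\|\le\sqrt r$, so finally $\|X\|\le5$. Replacing $x_k$ by $e_k$ in one factor at a time now gives

$$\Big\|\sum_{k\text{ good}}x_k^{\otimes4}-T_0\Big\|_F\le20\Big(\sum_k\|x_k-e_k\|^2\Big)^{1/2}\le C\sqrt\beta. \tag{16}$$

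**Step 3: Selection.** By (16) and the optimality of $z$, the tensor $D=\sum_xz_xx^{\otimes4}-T_0$ has $\|D\|_F\le C\sqrt\beta$. Let $T_1$ be the part of $\sum_xz_xx^{\otimes4}$ coming from unattached vectors.

An unattached $x$ passes and has $\langle T_0,x^{\otimes4}\rangle\le16c_0$. Hence $\langle T_0,x^{\otimes4}\rangle\le\langle T-T_0,x^{\otimes4}\rangle$. Fourth tensor powers have nonnegative inner products, so

$$\|T_1\|_F^2\le\langle D+T_0,T_1\rangle\le\langle D+T-T_0,T_1\rangle\le C\sqrt\beta\,\|T_1\|_F .$$

At most $4\|T_1\|_F^2\le C\beta$ unattached vectors are therefore selected.

Suppose that $m$ good indices have $z_{x_k}<1/2$, and let $T_2$ be the sum of their tensors $e_k^{\otimes4}$. Then

$$\frac m2-\sum_k\|y_k\|^4\le\Big\langle T_0-\sum_kz_{x_k}x_k^{\otimes4},\,T_2\Big\rangle=\langle T_1-D,T_2\rangle\le C\sqrt{\beta m}.$$

Since $\sum_k\|y_k\|^4\le C\beta$, we get $m\le C\beta$.

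The selected family thus contains $x_k$ for all but $C\beta$ indices $k\le r$, and at most $C\beta$ other vectors. Adjusting its size changes at most $C\beta$ vectors. The resulting matrix is within $C\sqrt\beta$ of a signed permutation matrix. Passing to the nearest orthogonal matrix at most doubles this distance. ∎

## C The Proof of the Theorem about Random Frames

Here $C$ denotes absolute constants, and $o(1)$ is uniform under (6) as $n\to\infty$. Put $R_1=R+\log n$. Since $\nu\ge r\ge1$, condition (6) gives

$$R_1^2\log n\le n,\qquad rR_1^4\log^2n\le n^2. \tag{17}$$

We use $O(n^2)$ events, each failing with probability $O(n^{-4})$.

Let $\Gamma_k,\Gamma_k'$ be independent $n\times R$ matrices with $N(0,1/n)$ entries. We may take $U_k=\Gamma_kD_k$ and $V_k=\Gamma_k'D_k'$, where $D_k=(\Gamma_k^T\Gamma_k)^{-1/2}$ and $D_k'$ is defined likewise. By (F2) and union bounds,

$$\|D_k\|,\|D_k'\|\le1+o(1),\qquad\sigma^2\le CR_1/n,\qquad\|U\|^2\le C(1+rR/n).$$

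Let $h=\lceil\sqrt r\rceil$. Since $hR_1=o(n)$, (F2) and a union bound over subsets also give

$$\Big\|\sum_{k\in\mathcal I}V_kV_k^T\Big\|\le4\qquad\text{for all }|\mathcal I|\le h. \tag{18}$$

### C.1 Proof of (I1)

By (17), $R_1\le n^{1/2}r^{-1/4}$. With $r\le n$, this gives

$$\sigma\|U\|^2\le C\big(n^{-1/4}+r^{5/8}n^{-3/4}\big)=o(1).$$

Let $W_k$ be the Kronecker product of $U_k$ and $V_k$. It has orthonormal columns, and $\mathbb EW_kW_k^T=(R/n)^2I$. We must show that the off-diagonal part of the block Gram matrix $[W_k^TW_m]$ has norm $o(1)$.

Fix a set $\mathcal I$, and let $W_{\mathcal I}=[W_k]_{k\in\mathcal I}$. By (F4), $\|W_{\mathcal I}\|^2\le C\log n$. Conditionally on $W_{\mathcal I}$, apply (F4) to the matrices $W_{\mathcal I}^TW_mW_m^TW_{\mathcal I}$, $m\notin\mathcal I$. Their norms are at most $r\sigma^4\le CrR_1^2/n^2$. We obtain

$$\|W_{\mathcal I}^TW_{\mathcal I^c}\|^2\le CrR_1^2\log n/n^2=o(1).$$

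Label the indices by distinct vectors of $\mathbb F_2^{\lceil\log_2r\rceil}$, and let $\mathcal I$ range over the kernels of the at most $2r$ linear forms. Each pair of indices is separated by exactly half of the forms. Averaging shows that the off-diagonal part has norm at most $2\max_{\mathcal I}\|W_{\mathcal I}^TW_{\mathcal I^c}\|=o(1)$. ∎

### C.2 Proof of (I4)

Let $u_{ki}$ and $v_{kj}$ be the rows of $\sqrt n\,\Gamma_k$ and $\sqrt n\,\Gamma_k'$. Their squared norms are all at most $CR_1$. Let $\ell_{tk}=\sqrt d\,L_{tk}$, and write $\operatorname{avg}$ for averages over entry indices. For a family of vectors $\psi$, call $\operatorname{avg}\psi\psi^T$ its *moment matrix*.

By (F4) and (17), each of the following families, indexed by $i$, has a moment matrix of norm at most $C$:

$$u_{ki}\otimes u_{mi}\ \ (k\ne m),\qquad u_{ki}u_{ki}^T-I,\qquad v_{ki}v_{ki}^T-I. \tag{19}$$

Indeed, the expectations have norm at most $2$, and the summands have norm at most $CR_1^2/n$.

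**Step 1: Pairs of slices.** Let $\Xi_0,\Xi_1,\Xi_2$ be the moment matrices of the block vectors

$$(\ell_{tk}\ell_{tm})_{k<m},\qquad(\ell_{tk}\ell_{tm}\,u_{ki}\otimes u_{mi})_{k<m},\qquad(\ell_{tk}\ell_{tm}\,u_{ki}\otimes u_{mi}\otimes v_{kj}\otimes v_{mj})_{k<m}.$$

The diagonal entries of $\Xi_0$ are at most $\mu$. If $a_t$ are the rows of $L$, then for every matrix $F$,

$$d\sum_t(a_t^TFa_t)^2\le\nu\sum_t\|Fa_t\|^2=\nu\|F\|_F^2 .$$

Hence $\|\Xi_0\|\le\nu$.

The matrix $\Xi_1$ is an average over $i$ of independent matrices $F_i\Xi_0F_i^T$. Here $F_i$ is block diagonal with blocks $u_{ki}\otimes u_{mi}$, so $\|F_i\|\le CR_1$. Distinct pairs $\{k,m\}$ are uncorrelated, so $\mathbb E\,\Xi_1\preceq\mu I$. By (F4),

$$\|\Xi_1\|\le6\mu+C\nu R_1^2\log n/n .$$

Now condition on the vectors $u$. In the same way, $\Xi_2$ is an average over $j$ of independent matrices of norm at most $CR_1^2\|\Xi_1\|$. Its expectation is block diagonal, with norm at most $C\mu$ by (19). By (F4), (6) and (17),

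$$\|\Xi_2\|\le C\mu+C\|\Xi_1\|R_1^2\log n/n\le C\mu .$$

**Step 2: The quartic form.** Put $x_k=\ell_{tk}u_{ki}^TG_kv_{kj}$. Then

$$\Big(\sum_kx_k\Big)^4\preceq2\sum_kx_k^4+4\sum_{k<m}x_k^2x_m^2+8\Big(\sum_{k<m}x_kx_m\Big)^2 .$$

The average of $(\sum_{k<m}x_kx_m)^2$ is the quadratic form of $\Xi_2$ at $(G_k\otimes G_m)_{k<m}$. The average of $\sum_{k<m}x_k^2x_m^2$ is the form of its block-diagonal part. Both are $\preceq C\mu\|G\|_F^4$.

For the remaining terms, write $uu^T=I+H$ and $vv^T=I+H'$. Then

$$(u^TG_kv)^2=\|G_k\|_F^2+\langle H,G_kG_k^T\rangle+\langle H',G_k^TG_k\rangle+\operatorname{tr}(G_k^THG_kH').$$

The square of this sum is $\preceq4$ times the sum of the four squares. The moment matrix of $H\otimes H'$ over $(i,j)$ is a Kronecker product of two moment matrices from (19). Also $\|G_kG_k^T\|_F^2=\|G_k^TG_k\|_F^2\preceq\|G_k\|_F^4$, and $\operatorname{avg}\ell_{tk}^4\le\mu$. Therefore $\operatorname{avg}x_k^4\preceq C\mu\|G_k\|_F^4$. Altogether,

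$$N\Big\|\sum_k\Gamma_kG_k\Gamma_k'^T\otimes l_k\Big\|_4^4=\operatorname{avg}\Big(\sum_kx_k\Big)^4\preceq C\mu\|G\|_F^4 .$$

Substitute $D_kG_kD_k'$ for $G_k$. The polynomial $4\|G\|_F^4-\|DGD'\|_F^4$ is a product of two nonnegative quadratic forms. So (I4) holds with $K=C_0\mu$ and $\alpha=c/\mu$, provided $c\le\varepsilon^4/C_0$. ∎

### C.3 Proof of (I2) and (I3)

**Lemma 6.** *Let $W_k\in\mathbb R^{n'\times q}$, $q\le R$, be fixed matrices with orthonormal columns that satisfy the bound (18) in place of the $V_k$. For $b_k\in\mathbb R^{R\times q}$, put $F(b)=\sum_k\Gamma_kb_kW_k^T$. Let $p\le\|\cdot\|_F$ be a fixed seminorm with $\mathbb E\,p(F(b))\le m\|b\|_F$ for every $b$. Then, with probability $1-O(n^{-4})$,*
$$p(F(b))\le(4m+o(1))\|b\|_F\qquad\text{for all }b .$$

**Proof.** As a function of the underlying standard Gaussians, $p(F(b))$ has squared Lipschitz constant at most $\|\sum_k\|b_k\|_F^2W_kW_k^T\|/n$. Split a unit $b$ into its $h$ largest blocks and the rest.

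The first part lies in one of at most $r^h$ unit balls of dimension $hRq$. On these balls the squared Lipschitz constant is at most $1/n$.

The second part lies in the symmetric convex body $\{\|b\|_F\le1,\ \max_k\|b_k\|_F^2\le1/h\}$, of dimension $rRq$. On this body, $(h\|b_k\|_F^2)_k$ is a convex combination of indicators of sets of size at most $h$. So the squared Lipschitz constant is at most $4/(hn)$.

A symmetric convex body of dimension $D$ has a $\frac12$-net of size $5^D$ in its own norm. The supremum of a seminorm on the body is at most twice its maximum on the net. By (F1) and a union bound, each part contributes at most $2m+Cr^{1/4}R_1/\sqrt n$. By (17), this is $2m+o(1)$. ∎

The conclusion is uniform in $b$. It therefore also holds with $U_k=\Gamma_kD_k$ in place of $\Gamma_k$, at the cost of a factor $1+o(1)$. We apply it three times.

**The first two bounds in (I2).** Take $q=1$ and $W_k=e_k\in\mathbb R^r$. Let $p(F)^2$ be the maximum of $\sum_{i,t}\omega_{it}(FL^T)_{it}^2$ over weights in $[0,1]$ with average at most $\alpha$. By Minkowski's inequality,

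$$\mathbb E\|F(b)L^T\|_4^4=\frac3n\sum_t\Big(\sum_k\|b_k\|^2L_{tk}^2\Big)^2\le\frac{3\mu}{nd}\|b\|_F^4 .$$

Arguing as in (5), we may take $m=(3\alpha\mu)^{1/4}=(3c)^{1/4}$. Apply the lemma to each lateral slice of $\sum_kU_kB_k^T\otimes l_k$, and sum the squares. This proves the first bound when $c$ is small. The second is symmetric, with horizontal slices.

**The third bound in (I2).** Condition on the $V_k$ and take $W_k=V_k$. Let $p(F)^2$ be the maximum of $\sum_{i,j}\omega_{ij}F_{ij}^2$ over the same kind of weights. By (19), $\|V_kx\|_4^4\le C\|x\|^4/n$ for all $x$. Minkowski's inequality over the rows of the $b_k$ gives

$$\mathbb E\|F(b)\|_4^4=\frac3n\sum_j\Big(\sum_k\|b_kV_k^Te_j\|^2\Big)^2\le\frac C{n^2}\|b\|_F^4 .$$

So $m=(C\alpha)^{1/4}\le(Cc)^{1/4}$. Apply the lemma to frontal slice $t$, with $b_k=\lambda_k(t)G_k$, and sum the squares.

**Condition (I3).** Take $W_k=e_k$ again, and let

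$$p(F)=\sup_{\|\Lambda\|\le2}\frac{\varepsilon\,\|F\Lambda^T\|_F}{2(\varepsilon+\max_k\|\lambda_k\|)}\le\|F\|_F .$$

For fixed $b$, the matrix $F(b)$ has the law of $\Gamma\operatorname{diag}(\|b_k\|)$, where $\Gamma$ is $n\times r$ with $N(0,1/n)$ entries. Moreover,

$$\|\Gamma\operatorname{diag}(\|b_k\|)\Lambda^T\|_F\le\|\Gamma\|\max_k\|\lambda_k\|\,\|b\|_F .$$

Since $r\le n$, we have $\mathbb E\|\Gamma\|\le2$, so we may take $m=\varepsilon$. For large $n$ the lemma gives $p([U_kb_k]_k)\le5\varepsilon\|b\|_F$. Summing squares over lateral slices proves the first bound in (I3), and the second is symmetric. This completes the proof of Theorem 2. ∎

## D The Proof of the Theorem about Limits

**Part (a).** For unit vectors $x,y,w$, the adjoint form of the upper bound in (I1) gives

$$x^T\mathcal X_0(w)y\le\kappa\Big(\sum_k\|U_k^Txy^TV_k\|_F^2\Big)^{1/2}\le\sqrt2\,\kappa .$$

In any representation $\mathcal X_0=\mathcal M'\times_3L'$, each slice $M_k'=\mathcal X_0(l_k')$ therefore has norm at most $\sqrt2\kappa$. Hence

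$$\sum_k\|M_k'\|_*\ge\frac{\|\mathcal X_0\|_F^2}{\sqrt2\,\kappa}\ge\frac{\sqrt{rR}}{\sqrt2\,\kappa}\|\mathcal X_0\|_F. \tag{20}$$

By (I1), $rR^2\le n^2$, so $\alpha n\ge1$. Take a block of $m=\lfloor\alpha n\rfloor^2d\ge\alpha^2N/4$ positions, of shape $\lfloor\alpha n\rfloor\times\lfloor\alpha n\rfloor\times d$. It is $\alpha$-sparse. Let $\mathcal E_0$ equal a constant $a>2\|\mathcal X_0\|_1/m$ on this block, and zero elsewhere.

Suppose that $\lambda\sqrt m\ge2$. Use the rank-one tensor $\mathcal E_0$ as the low-rank part and $\mathcal X_0$ as the sparse part. The cost is

$$a\sqrt m+\lambda\|\mathcal X_0\|_1<\lambda am=\lambda\|\mathcal E_0\|_1 .$$

Suppose instead that $\lambda\sqrt m<2$. Use zero as the low-rank part, at cost at most $\lambda\|\mathcal E_0\|_1+\lambda\|\mathcal X_0\|_1$. Here

$$\lambda\|\mathcal X_0\|_1\le\frac4\alpha\|\mathcal X_0\|_F\le\frac{2\sqrt{rR}}{3\kappa}\|\mathcal X_0\|_F ,$$

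which is smaller than the bound (20). In both cases, some feasible point is cheaper than every feasible point that recovers $\mathcal X_0$.

**Part (b).** Change the sign of the first row of $U_1$. This preserves the distribution of the frame and almost surely changes $M_1$. The tensor changes only on $\{1\}\times\{1,\dots,n\}\times\operatorname{supp}(l_1)$, which is $\alpha$-sparse. ∎
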